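\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Question}[Theorem]{Question}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}

\title{The Computational Complexity of Spanning Coresets\\ for $\ell_p$ Subspace Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{spanning coreset} for $\ell_p$ subspace approximation is a subset of the input points whose span contains a $(1+\eps)$-optimal $k$-dimensional subspace. Woodruff and Yasuda showed that $\Omega(k/\eps)$ points can be necessary and conjectured that this is tight. For $p>2$, however, the known bounds are superlinear in $k$, even without a limit on running time. In this work we give, for every fixed rational $p\ge1$, a deterministic polynomial time algorithm that selects $O(k/\eps)$ points if $p\le4$ and $O(k/\eps^{p/2-1})$ points if $p>4$. The first bound is optimal, and proves the conjecture constructively for $p\le 4$.

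We show that the second bound is also optimal, unless $\mathsf P=\mathsf{NP}$. For every $p>4$ and every sufficiently small fixed $\eps$, with $k$ part of the input, finding a spanning coreset of size $c_pk/\eps^{p/2-1}$ is NP-hard under Turing reductions. This holds even when a spanning coreset of size $k+1$ is promised to exist, and even when the algorithm may output an arbitrary subspace in place of a span of input points. Thus, if $\mathsf P\ne\mathsf{NP}$, the conjectured size is attainable in polynomial time exactly when $p\le4$.
\end{abstract}

\section{Introduction}

Fitting a low-dimensional subspace to data is a basic task in numerical linear algebra and computational geometry. In \emph{$\ell_p$ subspace approximation}, we are given a matrix $A\in\R^{n\times d}$ with rows $a_1,\dots,a_n$ and a rank parameter $k$, and we look for a subspace $F$ of dimension at most $k$ with
\begin{equation}\label{eq:goal}
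\cost(F):=\sum_{j=1}^n\dist(a_j,F)^p\le(1+\eps)\OPT,\qquad \OPT:=\min_{\dim F'\le k}\cost(F').
\end{equation}
Distances are Euclidean, and we call such an $F$ \emph{$(1+\eps)$-optimal}. The problem is NP-hard for $p\neq2$ \cite{GRSW16,CW15}. Algorithms therefore usually have two stages: an efficient stage confines the search to a subspace of small dimension, and an exponential time stage searches that subspace \cite{DV07,CW15}. Ideally the subspace is spanned by input points.

\begin{Definition}[Spanning coreset \cite{WY24}]
A set $S\subseteq[n]$ is a \emph{$(1+\eps)$-spanning coreset} if $W_S:=\spn\{a_j:j\in S\}$ contains a $(1+\eps)$-optimal subspace.
\end{Definition}

Shyamalkumar and Varadarajan \cite{SV12} showed that spanning coresets of size $\tilde O(k^2/\eps)$ exist. Woodruff and Yasuda \cite{WY24} used their coresets for multiple $\ell_p$ regression to obtain
\[
|S|=\begin{cases}\tilde O(k/\eps^2)&p=1\\ \tilde O(k/\eps)&1<p\le2\\ \tilde O(k^{p/2}/\eps^{p-1})&p>2.\end{cases}
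\]
They also proved a lower bound of $\Omega(k/\eps)$, conjectured that it is tight, and singled out the case $p>2$ as open.

Both existence proofs start from an optimal subspace, so neither can serve as the efficient first stage. In polynomial time, Deshpande and Varadarajan \cite{DV07} obtained $\tilde O(k^{p+3}+(k/\eps)^{p+2})$ rows. For $p\ne2$, the best polynomial time bound that we know of comes from strong coresets, which preserve the cost of every subspace. It is $\tilde O(k^{\max\{1,p/2\}}/\eps^2)$, due to Lin, Mirrokni, and Woodruff \cite{LMW26}, improving on \cite{WY25}. Strong coresets need $\tilde\Omega(k^{p/2})$ rows for $p>2$ \cite{LWW21}, so this route cannot give a bound linear in $k$. We ask how small a spanning coreset can be if it must be found in polynomial time.

\subsection{Finding spanning coresets}

\subsubsection{Constructions for $p=2$}

For $p=2$, the optimal size $O(k/\eps)$ is attainable in polynomial time \cite{BDM14}. The following argument is our starting point. Let $F$ be optimal, let $W$ be the span of the selected rows, and let $P_W$ be the orthogonal projection onto $W$. The natural candidate inside $W$ is $P_WF$. By the Pythagorean theorem (see Lemma \ref{lem:project}, and \cite{SW18} for similar arguments),
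\begin{equation}\label{eq:pyth}
\dist(a_j,P_WF)^2\le\rho_j^2+g_j^2,\qquad \rho_j:=\dist(a_j,F),
\end{equation}
where $g_j$ is the length of the projection of $a_j$ onto $(I-P_W)F$. This space is orthogonal to $W$ and has dimension at most $k$. Spectral sparsification \cite{BSS12,CNW16} finds $O(k/\eps)$ rows such that $\sum_j\ip{a_j}y^2\le\eps\OPT/k$ for all unit $y\perp W$. Hence $\sum_jg_j^2\le\eps\OPT$.

\subsubsection{Challenges for $p\ne2$}

For other $p$, the first-order loss in \eqref{eq:pyth} is proportional to $\sum_j\rho_j^{p-2}g_j^2$. We could control this by sparsification if we knew the weights $\rho_j^{p-2}$, but they depend on the solution of an NP-hard problem. For $p<2$ we need lower bounds on the $\rho_j$, and we will see that good ones can be computed. For $p>2$ we need upper bounds, and this is harder: subspaces of almost equal cost can concentrate their cost on disjoint sets of rows.

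\subsection{Spanning coresets in polynomial time}

Our first main result is a construction whose size is linear in $k$ for every $p$. Throughout, $p\geq1$ is a fixed rational number, inputs are rational, and implicit constants depend only on $p$.

\begin{Theorem}[Spanning coresets in polynomial time]\label{thm:upper}
Given $A$, $k$, and $\eps\in(0,1)$, a $(1+\eps)$-spanning coreset of size
\[
|S|=\begin{cases}O(k/\eps)&1\le p\le4\\ O(k/\eps^{p/2-1})&4<p<\infty\end{cases}
\]
can be computed deterministically in time polynomial in the input length and $1/\eps$.
\end{Theorem}

For $p\le4$ this matches the lower bound of \cite{WY24} up to a constant factor. We also obtain $O(k^{p/2}/\eps)$ rows for every $p>2$ (Proposition \ref{prop:small-k}), so the smaller of our bounds improves on the bound from strong coresets for all $k$ and $\eps$.

\subsubsection{An initial $\eps^{-p/2}$ bound}

We assign a \emph{radius} $s_j$ to each row through a fixed point equation that combines Lewis weights \cite{CP15} with ridge leverage scores \cite{CMM17}. For a parameter $\delta\le 1$, the radii satisfy $\sum_js_j^p=O(\OPT)$ and have two complementary properties. First, we can find $O(k/\delta)$ rows whose span is within distance $O(s_j)$ of $a_j$ for every $j$. Second, for every $k$-dimensional $F$, the rows with $\rho_j<s_j/2$ have total mass $\sum s_j^p=O(\delta)\OPT$. The radii thus serve as lower bounds on the unknown $\rho_j$, which settles $p\le2$.

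For $p>2$, sparsification with weights $s_j^{p-2}$ gives $\sum_jg_j^p=O(\delta)\OPT$. H\"older's inequality then bounds the loss by $O(\delta^{2/p})\OPT$, so $O(k/\eps^{p/2})$ rows suffice.

\subsubsection{Using the optimality of $F$}

To do better, we use the optimality of $F$ twice. Let $r_j$ and $z_j$ be the components of $a_j$ and $P_Fa_j$ orthogonal to $W$. The first-order condition at $F$ is the normal equation of a multiple regression problem, and it gives
\[
Z:=\sum_j\rho_j^{p-2}\|z_j\|^2=\sum_j\rho_j^{p-2}\ip{r_j}{z_j}.
\]
The quantity $Z$ is essentially the loss. By the Cauchy--Schwarz inequality,
\[
Z^2\le\Big(\sum_j\rho_j^p\,(\rho_j/s_j)^{p-4}\Big)\Big(\sum_js_j^{p-4}\ip{r_j}{z_j}^2\Big).
\]
A further sparsification, with ridge leverage scores as weights, makes the second factor roughly $\delta Z$ plus a ridge term. The second-order condition at $F$ controls the ridge term.

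The first factor explains the threshold. For $p\le4$, the lower bounds $\rho_j\ge s_j/2$ already make it $O(\OPT)$. For $p>4$, we set aside the rows with $s_j\le\sqrt\eps\rho_j$, whose cost grows by only a $1+O(\eps)$ factor. On the other rows the first factor is at most $\eps^{2-p/2}\OPT$, which leads to $\delta=\eps^{p/2-1}$.

\subsection{Hardness for $p>4$}

Our second main result shows that the change at $p=4$ belongs to the problem and not to our analysis.

\begin{Theorem}[Hardness of small spanning coresets]\label{thm:hard}
For every $p>4$ there are $c_p,\eps_p>0$ such that the following holds for every fixed $\eps\in(0,\eps_p)$. Suppose that a polynomial time algorithm, given $A$ and $k$, outputs a rational basis of a subspace $W$ that contains a $(1+\eps)$-optimal subspace and satisfies
\[
\dim W\le c_p\,k/\eps^{p/2-1}.
\]
Then $\mathsf P=\mathsf{NP}$. If the algorithm is randomized and succeeds with probability $2/3$, then $\mathsf{RP}=\mathsf{NP}$. Both conclusions hold even if the algorithm need only succeed on inputs that have a $(1+\eps)$-spanning coreset of size $k+1$.
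\end{Theorem}

The obstacle is computational, and the theorem does not contradict the conjecture of \cite{WY24} as a statement about existence. Computational lower bounds for coresets are known under the additional constraint of differential privacy \cite{GGK+26}. The hardness results of \cite{DTV11,GRSW16,CW15} concern finding the $k$-dimensional solution itself.

The reduction encodes $L=\Theta(\eps^{1-p/2})$ formulas in one instance, with a group of $\Theta(k)$ rows for each formula. Every nearly optimal subspace is at distance $\Theta(1)$ from the group of some satisfiable formula. Each group also has private directions of length $t=\Theta(\sqrt\eps)$. Tilting the subspace towards the private directions of the expensive group saves $\Theta(t^2k)$, and it costs about $Lt^pk$ on the other groups. Tilting pays as long as $L\ll t^{2-p}$. So $W$ must capture the private directions of a satisfiable formula, while a small $W$ can do so for at most half of the formulas. This lets us discard a formula safely, which is enough to solve SAT.

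\subsection{Applications: dimension reduction and weak coresets}

Theorem \ref{thm:hard} does not require $W$ to be spanned by rows. For $p>4$, small fixed $\eps$, and unbounded $k$, the two theorems therefore determine the optimal target dimension for the first stage described above, up to a factor depending only on $p$ and assuming $\mathsf P\neq\mathsf{NP}$.

The lower bound also applies to \emph{weak coresets}, which are weighted subsets whose optimal subspaces are all $(1+\eps)$-optimal for $A$. As noted in \cite{WY24}, these are spanning coresets, since one such optimal subspace lies in the span of the subset.

\subsection{Open directions}

Our hard instances have $k$ large compared to $1/\eps$. By Proposition \ref{prop:small-k}, some restriction of this kind is necessary.

\begin{Question}
For $p>4$, what is the optimal size in polynomial time when $1/\eps$ is a large power of $k$?
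\end{Question}

The lower bound for $p\le4$ applies only to spans of rows. For $p=2$, the singular value decomposition gives a subspace of dimension $k$.

\begin{Question}
For $p\le4$ with $p\ne2$, can a subspace of dimension $o(k/\eps)$ that contains a $(1+\eps)$-optimal subspace be found in polynomial time?
\end{Question}

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, and $x\lesssim y$ for $x=O(y)$. We assume that no row is zero. We also assume that $A$ has rank greater than $k$, since otherwise a row basis is a spanning coreset. It suffices to prove approximation factors of $1+O(\eps)$ and rescale $\eps$.

\paragraph{Guessing the optimum.} Our constructions take a guess $T$ for $\OPT$ and come with an explicit test. We show that the test passes when $\OPT/2<T\le\OPT$, and that the output is small and correct whenever $T\le\OPT$ and the test passes. The algorithm tries powers of two in increasing order and stops at the first that passes. There are polynomially many guesses, since $(\sigma_{k+1}(A)/\sqrt n)^p\le\OPT\le\sum_j\|a_j\|^p$, where $\sigma_{k+1}(A)>0$ is the $(k+1)$st singular value.

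\subsection{Projecting a subspace}

For subspaces $F$ and $W$ with $\dim F\le k$, we use the notation
\begin{equation}\label{eq:notation}
\Pi=I-P_W,\quad \rho_j=\dist(a_j,F),\quad r_j=\Pi a_j,\quad z_j=\Pi P_Fa_j,\quad g_j=\|P_{\Pi F}\,a_j\|.
\end{equation}

\begin{Lemma}\label{lem:project}
We have $g_j\le\|r_j\|$, $\|z_j\|\le\|r_j\|+\rho_j$, $|\ip{r_j}{z_j}|\le g_j\|z_j\|$, and
\[
\dist(a_j,P_WF)^2\le\rho_j^2+\min\{g_j^2,\ 2|\ip{r_j}{z_j}|\}.
\]
\end{Lemma}
\begin{proof}
Let $y=a_j-P_Fa_j$, so that $\|y\|=\rho_j$ and $\Pi y=r_j-z_j$. The first three claims follow from this identity and from $z_j\in\Pi F\subseteq W^\perp$. The vector $a_j-P_WP_Fa_j=P_Wy+r_j$ has squared norm
\[
\rho_j^2-\|r_j-z_j\|^2+\|r_j\|^2=\rho_j^2+2\ip{r_j}{z_j}-\|z_j\|^2.
\]
Finally, $2g_j\|z_j\|-\|z_j\|^2\le g_j^2$.
\end{proof}

For $p>2$ we combine this with the following consequence of the mean value theorem:
\begin{equation}\label{eq:taylor}
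(\rho^2+\Delta)^{p/2}-\rho^p\lesssim\rho^{p-2}\Delta+\Delta^{p/2}\qquad(\rho,\Delta\ge0).
\end{equation}

\subsection{Ridge Lewis radii}

We use a standard bound on ridge leverage scores (cf.\ \cite{CMM17}).

\begin{Lemma}\label{lem:ridge}
Let $b_1,\dots,b_n\in\R^d$, $\lambda>0$, and $\tau_j=b_j^\top(\lambda I+\sum_ib_ib_i^\top)^{-1}b_j$. For every $J\subseteq[n]$ and every $F$ with $\dim F\le k$,
\[
\sum_{j\in J}\tau_j\le k+\frac1\lambda\sum_{j\in J}\dist(b_j,F)^2.
\]
\end{Lemma}
\begin{proof}
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\sum_{j\in J}b_jb_j^\top$. Deleting the vectors outside $J$ can only increase the scores. So the left side is at most $\sum_i\mu_i/(\lambda+\mu_i)\le k+\lambda^{-1}\sum_{i>k}\mu_i$. Now apply the Eckart--Young theorem.
\end{proof}

The next definition is a regularized form of the Lewis weight equation. Related fixed points for general losses appear in \cite{CP15,JLLS24}.

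\begin{Definition}[Ridge Lewis radii]
Let $\lambda>0$. Positive numbers $s_1,\dots,s_n$ are \emph{$\lambda$-radii} if
\[
\tfrac12s_j^2\le a_j^\top\Gamma a_j\le2s_j^2\quad\text{for all }j,\qquad\text{where }\Gamma=\Big(I+\frac1\lambda\sum_is_i^{p-2}a_ia_i^\top\Big)^{-1}.
\]
\end{Definition}

\begin{Lemma}\label{lem:radii}
For every $\lambda>0$, $\lambda$-radii can be computed in deterministic polynomial time. They have the following properties.
\begin{enumerate}
\item[(a)] If $\dim F\le k$ and $J=\{j:\dist(a_j,F)<s_j/2\}$, then $\sum_{j\in J}s_j^p\le4k\lambda$.
\item[(b)] $\sum_js_j^p\le4k\lambda+2^p\OPT$.
\item[(c)] In deterministic polynomial time we can find $S$ with $|S|\le2+8\lambda^{-1}\sum_js_j^p$ and $\dist(a_j,W_S)\le8s_j$ for all $j$.
\end{enumerate}
\end{Lemma}

We fix $C=4+2^{p+1}$. By (b), if $\lambda\le T/k$ and $T>\OPT/2$, then
\begin{equation}\label{eq:test}
\sum_js_j^p\le CT.
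\end{equation}

\subsection{Spectral row selection}

The following is a one-sided form of the sparsification theorems of \cite{BSS12,CNW16}.

\begin{Lemma}\label{lem:barrier}
Let $S'\subseteq[n]$, let $u_1,\dots,u_n\ge0$ be rational, and let $m\ge\sum_ju_j\dist(a_j,W_{S'})^2$ be a positive integer. In deterministic polynomial time we can find $S\supseteq S'$ with $|S|\le|S'|+2m$ such that
\[
\sum_ju_j\|Ya_j\|^2\le\|Y\|_F^2
\]
for every matrix $Y$ whose rows are orthogonal to $W_S$. In particular, for $W=W_S$ and any $F$ with $\dim F\le k$, we have $\sum_ju_jg_j^2\le k$.
\end{Lemma}

When our weights $u_j$ are irrational, we round them up by at most a factor of $2$. This preserves the conclusion and at most doubles $m$. Lemmas \ref{lem:radii} and \ref{lem:barrier} are proved in Appendix \ref{app:prelim}.

\section{Spanning coresets for $p\le2$}

\begin{proof}[Proof of Theorem \ref{thm:upper} for $1\le p\le2$]
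Set $\lambda=\eps T/k$, compute $\lambda$-radii, and use \eqref{eq:test} as the test. Take the rows given by Lemma \ref{lem:radii}(c), and extend them to $S$ by Lemma \ref{lem:barrier} with $u_j=s_j^{p-2}/\lambda$. If the test passes, then $|S|\lesssim1+\lambda^{-1}\sum_js_j^p\lesssim k/\eps$.

Let $F$ be optimal, let $W=W_S$, and let $J=\{j:\rho_j<s_j/2\}$. By the concavity and subadditivity of $x\mapsto x^{p/2}$,
\[
(\rho_j^2+g_j^2)^{p/2}-\rho_j^p\le\begin{cases}\rho_j^{p-2}g_j^2\le2s_j^{p-2}g_j^2&j\notin J\\ g_j^p\le64s_j^p&j\in J.\end{cases}
\]
The first kind of term sums to at most $2k\lambda$ by Lemma \ref{lem:barrier}, and the second to at most $256k\lambda$ by Lemma \ref{lem:radii}(a). Lemma \ref{lem:project} gives $\cost(P_WF)\le\OPT+258\eps T$, which suffices as $T\le\OPT$.
\end{proof}

\section{Spanning coresets for $p>2$}

Let $p>2$, and set
\[
\delta=\eps^{\max\{1,\,p/2-1\}},\qquad\lambda_0=T/k,\qquad\lambda=\delta T/k.
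\]
The construction has four steps.
\begin{enumerate}
\item Compute $\lambda_0$-radii and the set $S_0$ of Lemma \ref{lem:radii}(c). Let $q_j=\dist(a_j,W_{S_0})$.
\item Compute $\lambda$-radii $s_j$ and the set $S_1$ of Lemma \ref{lem:radii}(c).
\item Let $\Sigma=\lambda_0I+\sum_js_j^{p-2}a_ja_j^\top$ and $\tau_j=s_j^{p-2}a_j^\top\Sigma^{-1}a_j$.
\item Extend $S_0\cup S_1$ to $S$ by Lemma \ref{lem:barrier}, with weights
$u_j=\dfrac{q_j^{p-2}}\lambda+\dfrac{\tau_j}{\delta s_j^2}$.
\end{enumerate}
The test is that both sets of radii satisfy \eqref{eq:test} and that $\sum_j\tau_j\le(1+C)k$. Theorem \ref{thm:upper} for $p>2$ follows from the next result.

\begin{Theorem}\label{thm:large-p}
The test passes if $\OPT/2<T\le\OPT$. If the test passes and $T\le\OPT$, then $|S|=O(k/\delta)$, and every optimal $k$-dimensional subspace $F$ satisfies $\cost(P_{W_S}F)\le(1+O(\eps))\OPT$.
\end{Theorem}

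We record the optimality conditions in Section \ref{sec:optimality} and use them to bound the loss in Section \ref{sec:loss}.

\subsection{Optimality conditions}\label{sec:optimality}

\begin{Lemma}\label{lem:optimality}
Let $F$ be an optimal $k$-dimensional subspace, and let $M=\sum_j\rho_j^{p-2}a_ja_j^\top$. For all unit vectors $v\in F$ and $y\perp F$,
\[
y^\top Mv=0\qquad\text{and}\qquad y^\top My\le(p-1)\,v^\top Mv.
\]
\end{Lemma}
\begin{proof}
Rotate $F$ by replacing $v$ with $v\cos\theta+y\sin\theta$. With $\alpha_j=\ip{a_j}v$ and $\beta_j=\ip{a_j}y$, the squared distance of row $j$ becomes
\[
\rho_j^2-\beta_j^2+(\beta_j\cos\theta-\alpha_j\sin\theta)^2=\rho_j^2-2\alpha_j\beta_j\theta+(\alpha_j^2-\beta_j^2)\theta^2+o(\theta^2).
\]
A row with $\rho_j=0$ has cost $|\alpha_j\sin\theta|^p=o(\theta^2)$. Every other row has cost
\[
\rho_j^p-p\rho_j^{p-2}\alpha_j\beta_j\,\theta+\frac p2\rho_j^{p-2}\Big(\alpha_j^2-\beta_j^2+(p-2)\frac{\alpha_j^2\beta_j^2}{\rho_j^2}\Big)\theta^2+o(\theta^2).
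\]
In the sum over $j$, the coefficient of $\theta$ is zero and that of $\theta^2$ is nonnegative. The claims follow since $\beta_j^2\le\rho_j^2$.
\end{proof}

\subsection{Bounding the loss}\label{sec:loss}

\begin{proof}[Proof of Theorem \ref{thm:large-p}]
Let $W=W_S$, write $P=P_F$ and $w_j=\rho_j^{p-2}$, and use the notation \eqref{eq:notation}.

\paragraph{The test and the size.} If $\OPT/2<T\le\OPT$, then both sets of radii satisfy \eqref{eq:test}. By Lemma \ref{lem:ridge} and H\"older's inequality,
\[
\sum_j\tau_j\le k+\frac kT\sum_js_j^{p-2}\rho_j^2\le k+\frac kT(CT)^{1-2/p}(2T)^{2/p}\le(1+C)k,
\]
so the test passes. From now on assume only that the test passes and that $T\le\OPT$. Lemma \ref{lem:radii}(c) gives $|S_0|\lesssim k$, $\sum_jq_j^p\lesssim T$, and $|S_1|\lesssim k/\delta$. Moreover,
\[
\sum_ju_j\dist(a_j,W_{S_0\cup S_1})^2\le\frac1\lambda\sum_jq_j^p+\frac{64}\delta\sum_j\tau_j\lesssim\frac k\delta.
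\]
Hence $|S|\lesssim k/\delta$.

\paragraph{The easy rows.} We have $k\lambda\le\eps\OPT$ and $g_j\le\|r_j\|\le\min\{q_j,8s_j\}$. By Lemma \ref{lem:barrier},
\begin{equation}\label{eq:gp}
\sum_jg_j^p\le\sum_jq_j^{p-2}g_j^2\le k\lambda\le\eps\OPT.
\end{equation}
Let $J=\{j:s_j>2\rho_j\}$, so that $\sum_{j\in J}s_j^p\le4\eps\OPT$ by Lemma \ref{lem:radii}(a). Define the set of \emph{hard} rows by
\[
H=\{j:\ \rho_j>2q_j\ \text{ and }\ \sqrt\eps\,\rho_j<s_j\le2\rho_j\}.
\]
A row outside $H$ satisfies $\rho_j\le2q_j$, or $s_j\le\sqrt\eps\rho_j$, or $j\in J$. In these cases $w_jg_j^2$ is at most $2^{p-2}q_j^{p-2}g_j^2$, $64\eps\rho_j^p$, and $64s_j^p$, respectively. Therefore
\begin{equation}\label{eq:easy}
\sum_{j\notin H}w_jg_j^2\lesssim\eps\OPT.
\end{equation}
Now set
\[
X=\sum_{j\in H}w_j|\ip{r_j}{z_j}|,\qquad Z=\sum_{j=1}^nw_j\|z_j\|^2,\qquad D=\sum_{j\in H}\rho_j^p\le\OPT.
\]
By Lemma \ref{lem:project}, \eqref{eq:taylor}, \eqref{eq:gp}, and \eqref{eq:easy},
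\[
\cost(P_WF)-\OPT\lesssim\sum_{j\notin H}w_jg_j^2+X+\sum_jg_j^p\lesssim X+\eps\OPT.
\]
It remains to show that $X\lesssim\eps\OPT$.

\paragraph{The first-order condition.} Lemma \ref{lem:optimality} gives $(I-P)MP=0$. Hence
\[
\sum_jw_j\ip{r_j-z_j}{z_j}=\tr\big(\Pi(I-P)MP\Pi\big)=0.
\]
Using $|\ip{r_j}{z_j}|\le g_j\|z_j\|\le(g_j^2+\|z_j\|^2)/2$ outside $H$, we get
\[
Z=\sum_jw_j\ip{r_j}{z_j}\le X+\frac12\sum_{j\notin H}w_jg_j^2+\frac Z2.
\]
By \eqref{eq:easy},
\begin{equation}\label{eq:first}
Z\lesssim X+\eps\OPT.
\end{equation}

\paragraph{The second-order condition.} Let $\mu$ be the minimum of $v^\top Mv$ over unit $v\in F$. Then $Z=\tr(\Pi PMP\Pi)\ge\mu\|\Pi P\|_F^2$. Let $U$ be the orthogonal complement of $F$ in $F+W_{S_0}$, so that $\dim U\le|S_0|\lesssim k$. For $j\in H$,
\[
\|P_Ua_j\|^2=\rho_j^2-\dist(a_j,F+W_{S_0})^2\ge\rho_j^2-q_j^2\ge\tfrac34\rho_j^2.
\]
Applying Lemma \ref{lem:optimality} to an orthonormal basis of $U$ gives $\frac34D\le\tr(MP_U)\le(p-1)\mu\dim U$. Therefore
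\begin{equation}\label{eq:second}
D\,\|\Pi P\|_F^2\lesssim kZ.
\end{equation}

\paragraph{The hard rows.} Let $j\in H$. If $p\le4$, then $(s_j/\rho_j)^{4-p}\le4$. If $p>4$, then $(s_j/\rho_j)^{4-p}\le\eps^{2-p/2}$. In both cases it is at most $4\eps/\delta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
X^2\le\Big(\sum_{j\in H}\rho_j^{2p-4}s_j^{4-p}\Big)\sum_js_j^{p-4}\ip{r_j}{z_j}^2\le\frac{4\eps D}\delta\sum_js_j^{p-4}\ip{r_j}{z_j}^2.
\end{equation}
The rows of $Y=\Sigma^{1/2}P\Pi$ are orthogonal to $W$, and
\[
\ip{r_j}{z_j}^2=\ip{P\Pi a_j}{a_j}^2\le\|Ya_j\|^2\cdot a_j^\top\Sigma^{-1}a_j=\tau_js_j^{2-p}\|Ya_j\|^2.
\]
Since $\tau_j/s_j^2\le\delta u_j$, Lemma \ref{lem:barrier} gives
\begin{equation}\label{eq:tensor}
\sum_js_j^{p-4}\ip{r_j}{z_j}^2\le\delta\|Y\|_F^2=\delta\Big(\sum_js_j^{p-2}\|z_j\|^2+\lambda_0\|\Pi P\|_F^2\Big).
\end{equation}
For $j\notin J$ we have $s_j^{p-2}\le2^{p-2}w_j$. For $j\in J$ we have $\|z_j\|\le\|r_j\|+\rho_j\le9s_j$. So $\sum_js_j^{p-2}\|z_j\|^2\lesssim Z+\eps\OPT$. Combining this with \eqref{eq:cs}, \eqref{eq:tensor}, \eqref{eq:second}, and then \eqref{eq:first},
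\[
X^2\lesssim\eps\big(D(Z+\eps\OPT)+k\lambda_0Z\big)\lesssim\eps\OPT\,(Z+\eps\OPT)\lesssim\eps\OPT\,(X+\eps\OPT).
\]
This forces $X\lesssim\eps\OPT$.
\end{proof}

\subsection{A bound for small $k$}

\begin{Proposition}\label{prop:small-k}
For $p>2$, a $(1+\eps)$-spanning coreset of size $O(k^{p/2}/\eps)$ can be computed in deterministic polynomial time.
\end{Proposition}
\begin{proof}
Compute $(T/k)$-radii $s_j$ with matrix $\Gamma$, and use \eqref{eq:test} as the test. Extend the rows of Lemma \ref{lem:radii}(c) by Lemma \ref{lem:barrier} with $u_j=s_j^{p-2}k^{p/2}/(\eps T)$. This selects $O(k^{p/2}/\eps)$ rows. For an optimal $F$, it ensures that $g_j\le8s_j$ and $\sum_js_j^{p-2}g_j^2\le\eps Tk^{1-p/2}$.

Let $\kappa=k(\OPT/T)^{2/p}\ge1$. For unit $y\perp F$, H\"older's inequality gives
\[
y^\top\Gamma^{-1}y\le1+\frac kT\sum_js_j^{p-2}\rho_j^2\lesssim\kappa.
\]
Since $\ip{a_j}y^2\le(a_j^\top\Gamma a_j)(y^\top\Gamma^{-1}y)$, we get $\rho_j^2\lesssim\kappa s_j^2$. By Lemma \ref{lem:project} and \eqref{eq:taylor},
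\[
\cost(P_WF)-\OPT\lesssim\kappa^{p/2-1}\sum_js_j^{p-2}g_j^2\le\eps\,T^{2/p}\OPT^{1-2/p}\le\eps\OPT.\qedhere
\]
\end{proof}

\section{Lower bounds}

For $p\le4$, Theorem \ref{thm:upper} is optimal by the following known bound, which extends the case $p=2$ from \cite{DV06}. Appendix \ref{app:lower} includes a short proof.

\begin{Theorem}[{\cite[Section 5]{WY24}}]\label{thm:known}
For $p\ge1$, $k\ge1$, and $0<\eps\le1/12$, there is an input on which every $(1+\eps)$-spanning coreset has size $\Omega(k/\eps)$.
\end{Theorem}

The rest of this section proves Theorem \ref{thm:hard}. Fix $p>4$.

\subsection{Encoding a list of formulas}

The next lemma gives an $\ell_p$ minimization problem on a sphere whose nearly optimal solutions point to a satisfiable formula in a list. It is essential that $\gamma$ does not depend on the length of the list. The proof, in Appendix \ref{app:lower}, uses moments of Rademacher sums to detect basis vectors, as in \cite{DTV11,GRSW16}.

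\begin{Lemma}\label{lem:selector}
For every $\eta\in(0,1/4)$ there is $\gamma\in(0,1)$ such that the following holds for every fixed $L$. Given Boolean formulas $\varphi_1,\dots,\varphi_L$, we can compute in polynomial time rational vectors $b_1,\dots,b_N$, with span $E$, and rational vectors $h_1,\dots,h_L\in E$ with the properties below. Write
\[
B(x)=\frac1N\sum_{i=1}^N|\ip{b_i}x|^p,\qquad h(x)=(\ip{h_l}x)_{l\in[L]}.
\]
\begin{enumerate}
\item[(a)] Every unit $x\in E$ has $B(x)\ge1$.
\item[(b)] If $\varphi_l$ is satisfiable, then some unit $x\in E$ has $B(x)=1$ and $h(x)=e_l$.
\item[(c)] If a unit $x\in E$ has $B(x)\le1+\gamma$, then $h(x)$ is within Euclidean distance $\eta$ of $e_l$ or $-e_l$ for some $l$ such that $\varphi_l$ is satisfiable.
\end{enumerate}
\end{Lemma}

\subsection{The hard instance}

Let $\eta=2^{-p-10}$, and take $\gamma$ from Lemma \ref{lem:selector}. Fix a rational $\beta>0$ with $2\beta^p\le\gamma/4$. These constants depend only on $p$. Choose a rational $t>0$, and define $\theta$ and $L$, so that
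\[
\theta:=p\beta^pt^2\in[50\eps,100\eps],\qquad L:=\lfloor\eta\,t^{2-p}\rfloor.
\]
We take $\eps_p$ small enough that $L\ge2$ and $(1+\eps)^2(1+\gamma/4+\eps)\le1+\gamma$. Then $L=\Theta(\eps^{1-p/2})$, and we choose $c_p$ so that $c_p\eps^{1-p/2}\le L/8$.

Given $\varphi_1,\dots,\varphi_L$, apply Lemma \ref{lem:selector}. We work in the orthogonal sum $\R^N\oplus E\oplus\R^{N\times L}$. Let $f_i$ and $e_{i,l}$ be the standard basis vectors of the first and last summands. Let $R>2N$ be an integer of polynomial size with $(1-2N^2/R^2)^{-p/2}\le1+\eps/4$. The rows of $A$ are
\[
b_i\qquad\text{and}\qquad a_{i,l,\pm}=Rf_i\pm\beta h_l+\beta t\,e_{i,l}\qquad(i\in[N],\ l\in[L]),
\]
and the rank parameter is $k=N+\dim E-1<2N$.

For a subspace $W$, let $W'$ be its orthogonal projection onto $\R^{N\times L}$, and define
\[
\pi_{i,l}=\|P_{W'}e_{i,l}\|^2,\qquad\pi_l=\frac1N\sum_{i=1}^N\pi_{i,l}.
\]
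Thus $\pi_l$ measures how well $W$ captures the private directions of formula $l$, and
\begin{equation}\label{eq:budget}
\sum_l\pi_l=\frac{\dim W'}N\le\frac{\dim W}N.
\end{equation}

\begin{Lemma}\label{lem:decode}
Suppose that some $\varphi_l$ is satisfiable. If $W$ contains a $(1+\eps)$-optimal subspace, then $\pi_l\ge1/2$ for some $l$ such that $\varphi_l$ is satisfiable. Moreover, $A$ has a $(1+\eps)$-spanning coreset of size $k+1$.
\end{Lemma}
\begin{proof}
For unit $x\in E$, let $\Phi(x)=B(x)+2\beta^p\|h(x)\|_p^p$.

\paragraph{Upper bound on the cost.} Suppose that $h(x)$ is within $\eta$ of $\pm e_l$. Consider the $k$-dimensional subspace
\[
F_{x,l}=(E\cap x^\perp)+\spn\{Rf_i+\beta t\,e_{i,l}:i\in[N]\}.
\]
Its distance to $b_i$ is at most $|\ip{b_i}x|$, and its distance to $a_{i,l,\pm}$ is at most $\beta|\ip{h_l}x|$. For $l'\ne l$, its distance to $a_{i,l',\pm}$ is at most $\beta(\ip{h_{l'}}x^2+2t^2)^{1/2}$. By the mean value theorem,
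\[
(y^2+2t^2)^{p/2}\le|y|^p+2^{p-1}pt^2(|y|^{p-2}+t^{p-2}).
\]
Since $p-2\ge2$, we have $\sum_{l'\ne l}|\ip{h_{l'}}x|^{p-2}\le\eta$. Also $Lt^{p-2}\le\eta$. Hence
\begin{equation}\label{eq:cost-upper}
\cost(F_{x,l})/N\le\Phi(x)+2^{p+1}\eta\theta\le\Phi(x)+\eps/4.
\end{equation}
With $x$ from Lemma \ref{lem:selector}(b), this gives $\OPT/N\le1+\gamma/4+\eps$, and so
\begin{equation}\label{eq:opt}
(1+\eps)^2\,\OPT/N\le1+\gamma\le2.
\end{equation}

\paragraph{Lower bound on the cost.} Let $F\subseteq W$ be $(1+\eps)$-optimal, so that $\cost(F)\le2N$. Since $\R^N\oplus E$ has dimension $k+1$, it contains a unit vector $\xi+x'$ orthogonal to $F$, where $\xi\in\R^N$ and $x'\in E$. The orthogonal complement of $W'$ in $\R^{N\times L}$ is orthogonal both to $F$ and to $\xi+x'$. Therefore
\[
\dist(b_i,F)\ge|\ip{b_i}{x'}|,\qquad\dist(a_{i,l,\pm},F)^2\ge(R\xi_i\pm\beta\ip{h_l}{x'})^2+\beta^2t^2(1-\pi_{i,l}).
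\]
For one of the two signs, the distance is at least $R|\xi_i|$. So $(R|\xi_i|)^p\le2N$ for each $i$, and $\|\xi\|^2\le2N^2/R^2$. Thus $\nu=\|x'\|$ satisfies $1\le\nu^{-p}\le1+\eps/4$. Let $x=x'/\nu$.

For $c\ge0$, the function $y\mapsto(y^2+c)^{p/2}$ is even and convex. Averaging over the sign gives
\begin{align*}
\frac12\sum_\pm\dist(a_{i,l,\pm},F)^p&\ge\nu^p\beta^p\big(\ip{h_l}x^2+t^2(1-\pi_{i,l})\big)^{p/2}\\
&\ge\nu^p\beta^p\Big(|\ip{h_l}x|^p+\frac p2|\ip{h_l}x|^{p-2}t^2(1-\pi_{i,l})\Big).
\end{align*}
Summing over all rows,
\begin{equation}\label{eq:cost-lower}
(1+\eps/4)\cost(F)/N\ge\Phi(x)+\theta\sum_l|\ip{h_l}x|^{p-2}(1-\pi_l).
\end{equation}

\paragraph{Comparison.} By \eqref{eq:opt} and \eqref{eq:cost-lower}, $B(x)\le1+\gamma$. Let $l$ be the index given by Lemma \ref{lem:selector}(c). Then $\varphi_l$ is satisfiable, and $|\ip{h_l}x|^{p-2}\ge(1-\eta)^{p-2}\ge1/2$. Using \eqref{eq:cost-lower}, \eqref{eq:opt}, and \eqref{eq:cost-upper} in turn,
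\[
\Phi(x)+25\eps(1-\pi_l)\le(1+\eps)^2\frac{\OPT}N\le\frac{\OPT}N+6\eps\le\Phi(x)+7\eps.
\]
Hence $\pi_l\ge18/25$, which proves the first claim.

For the second claim, run this argument with an optimal $F=W$. It gives $x$ and $l$ with $1\le\Phi(x)\le(1+\eps/4)\OPT/N$. By \eqref{eq:cost-upper},
\[
\cost(F_{x,l})\le(1+\eps/4)N\Phi(x)\le(1+\eps/4)^2\OPT\le(1+\eps)\OPT.
\]
The subspace $F_{x,l}$ lies in the span of the $N$ rows $a_{i,l,+}$ and a basis of $E$ chosen from the $b_i$. These are $k+1$ rows.
\end{proof}

\subsection{Solving SAT by elimination}

The last step is the pruning argument familiar from the study of P-selective and membership comparable sets \cite{Sel79,Ogi95}.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We first show how to discard one of $L$ given formulas so that, if any of them is satisfiable, a satisfiable one remains. Build the instance above and run the assumed algorithm $r$ times. A run with output $W$ \emph{marks} the indices $l$ with $\pi_l\ge1/2$. A run marks nothing if it exceeds its time bound or does not output a subspace of dimension at most $kL/8$. By \eqref{eq:budget} and $k<2N$, each run marks at most $L/2$ indices. We discard an index with the fewest marks, which has at most $r/2$ marks.

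Discarding can do harm only when exactly one formula is satisfiable. In that case, by Lemma \ref{lem:decode}, the promise holds and each run marks that formula with probability at least $2/3$. It is then discarded with probability $2^{-\Omega(r)}$. For a deterministic algorithm we take $r=1$, and it is never discarded.

Now let $\varphi$ be a formula. We process its variables in order and keep a list of partial assignments, starting with the empty assignment. For each variable, we extend every member of the list in both ways. While the list has at least $L$ members, we apply the procedure to $L$ of the corresponding restrictions of $\varphi$. Since $L$ is a constant, there are polynomially many calls. If $\varphi$ is satisfiable and no call errs, the final list contains a satisfying assignment. We accept only if it does. With $r$ polynomial in the size of $\varphi$, this puts SAT in $\mathsf{RP}$. In the deterministic case it puts SAT in $\mathsf P$.
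\end{proof}

\appendix

\section{Missing proofs for the preliminaries}\label{app:prelim}

\subsection{Ridge Lewis radii}

We need a local search version of the maximum volume bound of Neumayer and Ullrich \cite{NU26}.

\begin{Lemma}\label{lem:volume}
Suppose that rational vectors $v_1,\dots,v_n$ are within distance $2$ of a subspace $U$ of dimension at most $m$, where $m\ge1$ is a given integer. In deterministic polynomial time we can find at most $2m$ of the vectors whose span is within distance $8$ of every $v_j$.
\end{Lemma}
\begin{proof}
If the vectors have rank at most $2m$, take a basis. Otherwise, start with a linearly independent set $S$ of size $2m$, and swap single elements as long as a swap more than doubles the volume $\vol(S)$ of the parallelepiped. Nonzero volumes lie between $2^{-\poly}$ and $2^{\poly}$ in the input length, so there are polynomially many swaps.

Suppose that $v_j$ is at distance $\rho>0$ from the final span. Let $Q=S\cup\{j\}$, and let $(v_i^*)_{i\in Q}$ be the dual basis in $V=\spn\{v_i:i\in Q\}$. Then
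\[
\|v_i^*\|=\frac{\vol(Q\setminus\{i\})}{\vol(Q)}\le\frac{2\vol(S)}{\vol(Q)}=\frac2\rho.
\]
Since $P_V=\sum_{i\in Q}v_i(v_i^*)^\top$ has rank $2m+1$,
\[
m+1\le\tr\big((I-P_U)P_V\big)=\sum_{i\in Q}\ip{(I-P_U)v_i}{v_i^*}\le\frac{4(2m+1)}\rho.
\]
Hence $\rho\le8$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:radii}]
\emph{Computation.} We adapt the two methods of \cite{CP15}. If each $s_j$ changes by a factor of at most $e^{\alpha}$ in either direction, then $\Gamma$ changes by a factor of at most $e^{|p-2|\alpha}$ in the semidefinite order. So it suffices to approximate a solution of $s_j^2=a_j^\top\Gamma a_j$ to small constant relative error.

For $p\le2$, this also shows that $s\mapsto\big((a_j^\top\Gamma a_j)^{1/2}\big)_j$ contracts the metric $\max_j|\log(s_j/s_j')|$ by a factor $|p-2|/2\le1/2$. Iterating the map, with rounding, approximates its fixed point in polynomial time.

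For $p>2$, put $v_j=s_j^{p-2}$ and maximize the strictly concave function
\[
\Psi(v)=\log\det\Big(I+\frac1\lambda\sum_jv_ja_ja_j^\top\Big)-\frac{p-2}{p\lambda}\sum_jv_j^{p/(p-2)}
\]
over $v\ge0$. It tends to $-\infty$ at infinity. Its partial derivative $(a_j^\top\Gamma a_j-s_j^2)/\lambda$ is positive when $v_j=0$. So the maximizer is interior and solves the equation. There $s_j\le\|a_j\|$, and hence $s_j^2\ge\|a_j\|^2/(1+\lambda^{-1}\sum_i\|a_i\|^p)$. Thus the maximizer lies in a box $[2^{-\poly},2^{\poly}]^n$, on which $\Psi$ is $2^{-\poly}$-strongly concave. The ellipsoid method \cite{GLS88} finds it to the required accuracy in polynomial time.

\emph{Parts (a) and (b).} The ridge leverage scores of the vectors $s_j^{p/2-1}a_j$ are $\tau_j=s_j^{p-2}a_j^\top\Gamma a_j/\lambda$, and they lie between $s_j^p/(2\lambda)$ and $2s_j^p/\lambda$. By Lemma \ref{lem:ridge},
\[
\frac1{2\lambda}\sum_{j\in J}s_j^p\le k+\frac1\lambda\sum_{j\in J}s_j^{p-2}\dist(a_j,F)^2\le k+\frac1{4\lambda}\sum_{j\in J}s_j^p.
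\]
This proves (a). For (b), take $F$ optimal and use $s_j\le2\dist(a_j,F)$ outside $J$.

\emph{Part (c).} We have $0\prec\Gamma\preceq I$ and $\tr(I-\Gamma)=\sum_j\tau_j\le2\lambda^{-1}\sum_js_j^p$. Let $U$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at most $1/2$. Then $\dim U\le4\lambda^{-1}\sum_js_j^p$, and $\dist(a_j,U)^2\le2a_j^\top\Gamma a_j\le4s_j^2$. Apply Lemma \ref{lem:volume} to the vectors $a_j/s_j$, trying $m=1,2,\dots$ until its conclusion holds. This happens at the latest for $m=\max\{1,\dim U\}$.
\end{proof}

\subsection{Spectral row selection}

\begin{proof}[Proof of Lemma \ref{lem:barrier}]
We use a barrier argument in the manner of \cite{BSS12}. Let $K=\sum_ju_ja_ja_j^\top$. We maintain a set $S$ and a number $\theta$, starting from $S=S'$ and $\theta=0$, with two invariants:
\begin{itemize}
\item the compression of $I-\theta K$ to $W_S^\perp$ is positive definite;
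\item its inverse $G$, extended by zero on $W_S$, satisfies $\tr(KG)\le m$.
\end{itemize}
Both hold at the start. If the compression of $K$ to $W_S^\perp$ is zero, we stop. Otherwise, we increase $\theta$ by $\alpha=1/(2m)$ and add one row, as follows.

Let $\mu_i$ be the eigenvalues of the compression of $K$, and let $x_i=\mu_i/(1-\theta\mu_i)$. Then $\sum_ix_i=\tr(KG)\le m$, so $\alpha x_i\le1/2$. Since $1-(\theta+\alpha)\mu_i=(1-\theta\mu_i)(1-\alpha x_i)$, the first invariant survives the increase. Let $G'$ be the new inverse. The numbers $x_i$ become $x_i'=x_i/(1-\alpha x_i)\le2x_i$, so
\[
\tr(KG')\le2m,\qquad\tr(KG')-\tr(KG)=\alpha\sum_ix_ix_i'\le\alpha\sum_i(x_i')^2.
\]
Adding a row $a_j\notin W_S$ replaces $G'$ by $G'-G'a_ja_j^\top G'/(a_j^\top G'a_j)$. For the best $j$, the potential therefore drops by
\[
\frac{a_j^\top G'KG'a_j}{a_j^\top G'a_j}\ge\frac{\sum_lu_l\,a_l^\top G'KG'a_l}{\sum_lu_l\,a_l^\top G'a_l}=\frac{\sum_i(x_i')^2}{\tr(KG')}\ge\alpha\sum_i(x_i')^2.
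\]
This restores the second invariant.

After at most $2m$ steps, we have stopped or reached $\theta=1$. In either case $y^\top Ky\le\|y\|^2$ for all $y\perp W_S$. Summing over the rows of $Y$ proves the main claim, and $Y=P_{\Pi F}$ gives the last one. Each $G$ is determined by $S$ and $\theta$ through rational linear algebra, so all numbers have polynomial length.
\end{proof}

\section{Missing proofs for the lower bounds}\label{app:lower}

\subsection{Encoding a list of formulas}

We use the PCP theorem in the following standard form.

\begin{Theorem}[\cite{ALM+98}]\label{thm:pcp}
There are a constant $\zeta\in(0,1/2)$ and a polynomial time map from Boolean formulas $\varphi$ to 3CNF formulas $\psi$, with three distinct variables in each clause, such that the following holds. If $\varphi$ is satisfiable, then so is $\psi$. Otherwise, every assignment violates at least a $2\zeta$ fraction of the clauses of $\psi$.
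\end{Theorem}

\begin{proof}[Proof of Lemma \ref{lem:selector}]
Choose $\gamma>0$ with $\sqrt\gamma<\zeta$ and $35\sqrt\gamma\le\eta^2$. Map each $\varphi_l$ to $\psi_l$ by Theorem \ref{thm:pcp}. Repeat clauses cyclically until all $\psi_l$ have the same number $m$ of clauses, where $m$ is a perfect square. If $\varphi_l$ is unsatisfiable, then every assignment still violates at least a $\zeta$ fraction of the clauses of $\psi_l$.

Introduce a coordinate $x_{i,l,\alpha}$ for each $i\in[m]$, each $l\in[L]$, and each of the seven assignments $\alpha$ that satisfy the $i$th clause of $\psi_l$. Let $E$ be the subspace of vectors $x$ such that, for each $l$,
\begin{itemize}
\item $\sum_\alpha x_{i,l,\alpha}$ is the same for all $i$;
\item for each variable $v$ of $\psi_l$, $\sum_{\alpha:\alpha(v)=1}x_{i,l,\alpha}$ is the same for all clauses $i$ that contain $v$.
\end{itemize}
Write $X_i=\sqrt m\,(x_{i,l,\alpha})_{l,\alpha}\in\R^{7L}$. Let $h_l\in E$ represent the linear functional $x\mapsto\sqrt m\sum_\alpha x_{i,l,\alpha}$ on $E$, which does not depend on $i$. Let $b_1,\dots,b_N\in E$, with $N=m2^{7L}$, represent the functionals $x\mapsto\ip\chi{X_i}$ for $i\in[m]$ and $\chi\in\{\pm1\}^{7L}$. All of these vectors are rational.

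Take $i$ and $\chi$ uniformly at random. For $x\in E$, we have $\mathbb E\ip\chi{X_i}^2=\mathbb E\|X_i\|^2=\|x\|^2$. So $b_1,\dots,b_N$ span $E$, and (a) follows from the monotonicity of moments. For (b), take a satisfying assignment of $\psi_l$, and let $X_i$ be the basis vector indexed by $l$ and the restriction of the assignment to clause $i$.

For (c), let $x\in E$ be a unit vector with $B(x)\le1+\gamma$. Since $p>4$,
\[
\mathbb E\big[3\|X_i\|^4-2\|X_i\|_4^4\big]=\mathbb E\ip\chi{X_i}^4\le B(x)^{4/p}\le1+\gamma.
\]
Using $\mathbb E\|X_i\|^2=1$, we can rewrite this as $\mathbb E\Delta_i\le\gamma$, where
\[
\Delta_i=(\|X_i\|^2-1)^2+2\big(\|X_i\|^4-\|X_i\|_4^4\big)\ge0.
\]
Call $i$ \emph{good} if $\Delta_i\le\sqrt\gamma$. By Markov's inequality, more than a $1-\zeta$ fraction of the indices are good. For a good $i$ we have $\big|\|X_i\|^2-1\big|\le\gamma^{1/4}\le1/2$. Since $\|X_i\|_4^4\le\|X_i\|^2\|X_i\|_\infty^2$, we also have $\|X_i\|^2-\|X_i\|_\infty^2\le\sqrt\gamma$. Hence $\big|\|X_i\|_\infty-1\big|\le2\gamma^{1/4}$, and $X_i$ is within squared distance $5\sqrt\gamma$ of a signed basis vector $\sigma_ie_{l_i,\alpha_i}$.

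The vector $h(x)$ is the image of $X_i$ under a linear map of norm $\sqrt7$. So $\|h(x)-\sigma_ie_{l_i}\|\le\eta$ for every good $i$. As $\eta<1/4$, all good indices have the same sign $\sigma_i=\sigma$ and the same $l_i=l$. Similarly, if $v$ occurs in a good clause $i$ of $\psi_l$, then $\sqrt m\sum_{\alpha:\alpha(v)=1}x_{i,l,\alpha}$ is within $\eta$ of $\sigma\alpha_i(v)$. This sum does not depend on the clause, so the assignments $\alpha_i$ of the good clauses agree on shared variables. Together they satisfy more than a $1-\zeta$ fraction of the clauses of $\psi_l$. Therefore $\varphi_l$ is satisfiable.
\end{proof}

\subsection{The $\Omega(k/\eps)$ bound}

\begin{proof}[Proof of Theorem \ref{thm:known}]
Take the rows $f_i+e_{i,l}$ for $i\in[k]$ and $l\in[L]$, where $L=\lceil2/\eps^2\rceil$ and all $f_i$ and $e_{i,l}$ are orthonormal. The span of the $f_i$ shows that $\OPT\le kL$. Suppose that $S$ is a $(1+\eps)$-spanning coreset with $|S|\le k/\eps$, and that it has $n_i$ rows with first index $i$. Every unselected row with first index $i$ is at squared distance $1+1/(n_i+1)$ from $W_S$. Since $(1+y)^{p/2}\ge1+y/3$ on $[0,1]$,
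\[
(1+\eps)kL\ge\sum_i(L-n_i)\Big(1+\frac1{3(n_i+1)}\Big)\ge kL\Big(1+\frac k{3(|S|+k)}\Big)-2|S|.
\]
As $2|S|\le\eps kL$, this gives $|S|\ge k/(6\eps)-k\ge k/(12\eps)$.
\end{proof}

\end{document}
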